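# SMOOTHNESS INDEPENDENT OPTIMAL DENSITY ESTIMATION AT THE CRITICAL RATE OF STRONG MIXING

Claude

*Autonomous unpublished manuscript*

Key Words and Phrases: Kernel density estimation, pre-smoothed likelihood, cross-validation, strong mixing

AMS 2020 Subject Classifications: Primary 62G07, Secondary 62G20, 60G10

## ABSTRACT

Cross-validated bandwidths for a univariate kernel density estimator are studied when the data form a stationary sequence with strong mixing coefficients $\alpha(j)=o(1/(j\log j))$. The coefficients need not be summable, and nothing else is assumed about the dependence. A pre-smoothed likelihood criterion, with a block of neighbors left out, is shown to be asymptotically optimal in probability, with constant one, for a weighted integrated square error and for its mean. The density must be square integrable and, around the interval of interest, positive, Lipschitz and not a polynomial of low degree. For the unweighted error, least squares cross-validation is optimal at every square integrable density. Both results use regularity conditions on the kernel and the weight. The mixing rate is sharp: if $o$ is replaced by $O$, every bandwidth selector fails for some such sequence.

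## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be part of a strictly stationary real sequence with marginal density $f$. For a kernel $K$ and a bandwidth $h>0$, put $K_h(x)=K(x/h)/h$ and

$$\hat f_n(x,h)=\frac1n\sum_{t=1}^nK_h(x-X_t).$$

The aim is to choose $h$ from the data so as to do asymptotically as well as the best bandwidth, without knowing how smooth $f$ is.

For independent data, Marron (n.d.) proposed a likelihood cross-validation "pre-smoothed" by a function $q$. His main theorem asserts that it minimizes the mean integrated square error with weight $q/f$, provided $f'$ has bounded variation and $f$ is not too smooth. Marron (1985) removed the last proviso by correcting the likelihood. The least squares criterion of Rudemo (1982) and Bowman (1984) was proved optimal by Hall (1983), and for every bounded density by Stone (1984). Weighted versions are treated by Marron (1987).

Less is known about how far independence can be relaxed. Hart and Vieu (1990) left out a block of neighbors, and obtained optimality for smooth densities under a sufficiently fast polynomial rate of strong mixing; see also Kim and Cox (1997). Lerasle (2011) obtained constant one for projection estimators under summable polynomial rates for other mixing coefficients. Hall, Lahiri and Truong (1995) and Claeskens and Hall (2002) studied specific models, including long range dependent ones. The weakest mixing rate that permits an optimal bandwidth choice does not seem to have been found.

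This paper locates that rate. Under the conditions of sections 4 and 5, both kinds of cross-validation are optimal when $\alpha(j)=o(1/(j\log j))$. Joint densities need not exist, and ties are allowed. Conversely, however small $C_0>0$ is, no selector is optimal for all sequences with $\alpha(j)\le C_0/(j\log j)$.

Section 2 describes the difficulties caused by dependence. Sections 3 and 4 define the selectors and the error criteria. The theorems are stated in section 5, discussed in section 6, and proved in sections 7 to 9.

## 2. PATHOLOGIES UNDER DEPENDENCE

Let $Y_t$ be independent with a smooth density $f$, and let $X_t$ be $Y_t$ or $Y_{t+1}$ according to independent tosses of a fair coin. This sequence is 1-dependent, and $P[X_0=X_1]=1/4$. As $h\to0$, the integrated variance of $\hat f_n$ is asymptotic to $\frac32\int K^2/(nh)$. In the expectation of the ordinary "leave one out" least squares criterion, the ties change this term to

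$$\Big(\frac32\int K^2-K(0)\Big)\frac1{nh}.$$

For the Epanechnikov kernel this is one sixth of the correct value. Leaving out the neighbors of each observation cures this defect.

A second defect has no cure. Suppose the sequence occasionally stays for a long time in an interval whose width is comparable to the best bandwidth. An excess of order $\sqrt n$ observations in that interval may then be a feature of $f$ or an accident of the visits, and the two explanations call for different bandwidths. Section 9 turns this into a proof.

## 3. CROSS-VALIDATION WITH A GAP

Let $k$ be the order of $K$ (see section 4). Fix $0<\gamma<1/(2k+2)$, let $\ell=\lfloor n^\gamma\rfloor$, and, following Hart and Vieu (1990), define

$$\hat f_{nt}(x,h)=\frac1n\sum_{1\le u\le n,\ |u-t|>\ell}K_h(x-X_u).$$

Given a pre-smoothing function $q\ge0$ which vanishes outside $[a,b]$, let

$$\hat L(h)=\exp\Big(-n\int q(x)\hat f_n(x,h)dx\Big)\prod_{t:\,q(X_t)>0}\max\{\hat f_{nt}(X_t,h),0\}^{q(X_t)}.$$

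The exponents replace the random thinning of Marron (n.d.). The first factor is a correction of the type introduced by Marron (1985). Given a weight function $w$, let

$$CV(h)=\int\hat f_n(x,h)^2w(x)dx-\frac2n\sum_{t=1}^nw(X_t)\hat f_{nt}(X_t,h).$$

Neither criterion uses the smoothness of $f$ or the mixing coefficients.

## 4. MEASURES OF ERROR AND OF DEPENDENCE

Fix an even integer $k\ge2$. A tilde denotes the Fourier transform, $\tilde K(\xi)=\int e^{i\xi x}K(x)dx$. It is assumed throughout that

(4.1) $K$ is symmetric, absolutely continuous and supported in $[-1,1]$, and $K'$ has bounded variation,

(4.2) $\int K=1$, $\int x^iK(x)dx=0$ for $0<i<k$, and $\int x^kK(x)dx\ne0$,

(4.3) $\tilde K(\xi)\ne1$ for $\xi\ne0$.

Any probability density $K_0$ satisfying (4.1) qualifies, with $k=2$. For general $k$, so does a rescaling of the kernel with transform $1-(1-\tilde K_0)^{k/2}$.

A function is called *regular* if it equals $\varrho^{2k}$, where $\varrho\ge0$ is bounded, Lipschitz and not identically zero. Examples are the constant 1 and the bump $\exp(-1/((x-a)(b-x)))$ on $(a,b)$. For a regular weight $w$, define

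$$I_n(h)=\int[\hat f_n(x,h)-f(x)]^2w(x)dx,\qquad M_n(h)=EI_n(h).$$

As in Marron (n.d.), smoothness is measured by

$$s_f(h)=\int b_h^2w,\qquad b_h=K_h*f-f.$$

Dependence is measured by

$$\alpha(j)=\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(X_t,\,t\le0),\ B\in\sigma(X_t,\,t\ge j)\}.$$

## 5. OPTIMALITY THEOREMS

The assumptions on the data are

(5.1) $\alpha(j)=o(1/(j\log j))$,

(5.2) $\int f^2<\infty$ and $\int wf>0$,

(5.3) for some $c>0$ and $h_0\in(0,1]$, $s_f(h)\ge ch^{2k}$ for $0<h\le h_0$.

Assumption (5.3) excludes only locally polynomial densities, and is automatic when $w\equiv1$ (Remark 6.1). Let $H_n=[n^{-2/5},1/\log n]$. The main result is the following.

**Theorem 1:** *Let $q$ be regular and vanish outside $[a,b]$. Let $f$ be positive and Lipschitz on an open interval containing $[a,b]$. Put $w=q/f$ and assume (5.1)–(5.3). Then there are random variables $T_n$, not depending on $h$, such that*

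$$\sup_{h\in H_n}\frac{|-\frac2n\log\hat L(h)-T_n-M_n(h)|}{M_n(h)}\to0\quad\text{in probability.}$$

*If $\hat h$ maximizes $\hat L$ over $H_n$, then*

$$\frac{M_n(\hat h)}{\min_{1/n\le h\le h_0}M_n(h)}\to1,\qquad\frac{I_n(\hat h)}{\min_{1/n\le h\le h_0}I_n(h)}\to1\qquad\text{in probability.}\tag{5.4}$$

The proof passes through the next theorem, in which $f$ need not be continuous or bounded.

**Theorem 2:** *Let $w$ be regular and assume (5.1)–(5.3). Then there are random variables $T_n'$, not depending on $h$, such that*

$$\sup_{1/n\le h\le h_0}\frac{|CV(h)-T_n'-I_n(h)|+|I_n(h)-M_n(h)|}{M_n(h)}\to0\quad\text{in probability.}$$

*Hence (5.4) holds if $\hat h$ minimizes $CV$ over $[1/n,h_0]$.*

No other selector allows $o$ to be replaced by $O$ in (5.1).

**Theorem 3:** *Let the weight be a given regular $w$, or $q/f$ with $q$ as in theorem 1. Let $R_n$ be either $I_n$ or $M_n$, let $C_0>0$, and let $\hat h_n$ be any selectors with values in $[1/n,1]$. Then there are $\eta>0$ and a stationary sequence such that*

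$$\alpha(j)\le\frac{C_0}{j\log j}\quad(j\ge2),$$

*the density $f$ is positive, bounded and Lipschitz and satisfies (5.3) with $h_0=1$, and*

$$\limsup_{n\to\infty}P\Big[R_n(\hat h_n)>(1+\eta)\min_{h\in H_n}R_n(h)\Big]>0.$$

## 6. REMARKS

**Remark 6.1:** If $\phi$ is smooth with compact support in $\{w>0\}$, then $h^{-k}\int b_h\phi$ tends to a fixed nonzero multiple of $\int f\phi^{(k)}$. So (5.3) holds for some $h_0$ unless $f$ is almost everywhere a polynomial of degree less than $k$ on each interval where $w>0$. When $w\equiv1$ this exception cannot occur, and $s_f$ is continuous and, by (4.3), positive. Thus (5.3) then holds with $h_0=1$ for every square integrable density.

**Remark 6.2:** The "not too smooth" condition of Marron (n.d.) is $h^{-k}s_f(h)\to\infty$. If it holds and $q$ has $k$ bounded derivatives, the exponential factor may be dropped from $\hat L$, because $\int q\hat f_n=n^{-1}\sum q(X_t)+O(h^k)$. Two conditions used here are absent from that paper, namely (4.3) and the regularity of $q$. Both concern quantities chosen by the statistician.

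**Remark 6.3:** Assumption (5.1) allows $\sum\alpha(j)=\infty$. What it rules out is a nonvanishing sum of $\alpha(j)$ over the lags between two powers of $n$. The counterexample of theorem 3 uses runs whose lengths lie between $n^{1/4}$ and $n^{1/3}$.

**Remark 6.4:** Theorem 3 concerns classes defined by a mixing rate. It does not preclude optimal selection within a particular long range dependent model. Almost sure and multivariate versions of theorems 1 and 2 are not proved here.

## 7. PROOF OF THEOREM 2

Write $F$ for the law of $X_0$, $F_n$ for the empirical measure, $\nu=F_n-F$, and $\nu(\phi)=\int\phi\,d\nu$. The norm of $L^2$, or of another Hilbert space, is $\|\cdot\|$. Positive constants $c,C$ do not depend on $n$ or $h$. Set $\alpha(0)=1$, $A_n=\sum_{j=0}^n\alpha(j)$ and $h_1=n^{-1/(2k+2)}$. By (5.1) and the choice of $\gamma$,

$$A_n=O(\log\log n),\qquad\sum_{\sqrt\ell<j\le n}\alpha(j)\to0,\qquad\ell h_1\to0.\tag{7.1}$$

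Three known facts are used.

(F1) Let $U$ be a function of the observations up to time $0$, and $V$ a function of those from time $j$ on. If they take values in a separable Hilbert space and have norms at most 1, then $|E\langle U,V\rangle-\langle EU,EV\rangle|\le C\alpha(j)$, with $C$ absolute (Dehling (1983)).

(F2) If $U_1,\dots,U_m$ are complex, of modulus at most 1, and depend on time intervals at distance at least $j$ from one another, then $|E\prod U_i-\prod EU_i|\le16(m-1)\alpha(j)$ (Volkonskii and Rozanov (1959)).

(F3) If $S$ is compact and $B$ is a bounded real bilinear form on $C(S)\times C(S)$, there are probability measures $\lambda_1,\lambda_2$ with $|B(\phi,\psi)|\le2\|B\|\,\|\phi\|_{L^2(\lambda_1)}\|\psi\|_{L^2(\lambda_2)}$. This is Grothendieck's theorem; see Pisier (2012).

The first lemma is a strong mixing analogue of an inequality of Viennet (1997).

**Lemma 1:** *There is a measure $\mu=(2\sqrt\ell+1)F+\mu'$, with $\mu'\ge0$ and $\mu'(\mathbb R)\to0$, such that for all $B\subset\{1,\dots,n\}$ and bounded Borel $\phi$,*

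$$\operatorname{var}\sum_{t\in B}\phi(X_t)\le\#(B)\int\phi^2d\mu.$$

*Proof.* Apply (F3) on $[-\infty,\infty]$ to the form $\operatorname{cov}(\phi(X_0),\psi(X_j))$, whose norm is at most $C\alpha(j)$. This gives a measure $\mu_j$ of mass at most $C\alpha(j)$ such that $|\operatorname{cov}(\phi(X_0),\phi(X_j))|\le\int\phi^2d\mu_j$ for continuous $\phi$. By density in $L^2(F+\mu_j)$, the inequality extends to bounded Borel $\phi$, taken to vanish at $\pm\infty$. Let $\mu'=2\sum_{\sqrt\ell<j\le n}\mu_j$, and use the Schwarz inequality for the smaller lags. ∎

Let $N=\lceil\log^2n\rceil$. Choose intervals $B_1,\dots,B_N\subset\{1,\dots,n\}$ of equal length, at distance at least $\sqrt n$ from one another, which omit a set $B_0$ of $O(N\sqrt n)$ indices.

**Lemma 2:** *Let $\Phi$ be a Borel map into a separable Hilbert space, with $\|\Phi\|\le C$. Put $\zeta_t=\Phi(X_t)-E\Phi(X_t)$ and $z_p=n^{-1/2}\|\sum_{t\in B_p}\zeta_t\|$. There is a sequence $\epsilon_n=o(1/\log n)$, the same for all such $\Phi$, with*

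$$\sum_{p=1}^NE\min(1,z_p^4/y^4)\le\epsilon_n/y^2\qquad(y\ge1).$$

*Proof.* First, a sum of $m\le n$ consecutive terms satisfies

$$E\Big\|\sum\zeta_t\Big\|^4\le Cm^2A_n^2+Cm\sum_{j<m}(j+1)^2\alpha(j).\tag{7.2}$$

To see this, expand into products of two inner products, and cut the four ordered indices at their largest gap, of length $j$. The product is an inner product, in a tensor power of the space, of bounded vectors depending on the two sides of the cut. By (F1), its mean factors with error at most $C\alpha(j)$. There are at most $Cm(j+1)^2$ such quadruples. The factored mean vanishes if one side has a single index. Otherwise it is at most $C\alpha(j')\alpha(j'')$, where $j',j''$ are the other gaps. Here (F1) bounds $E\langle\zeta_0,\zeta_{j'}\rangle$, and it bounds $\|E\zeta_0\otimes\zeta_{j'}\|$ when applied to $\langle T\zeta_0,\zeta_{j'}\rangle$ with $T$ of Hilbert–Schmidt norm one. Summing gives (7.2).

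Now let $m=\#(B_p)$ and $x=\lceil y\sqrt n\rceil$. Cut $B_p$ into pieces of length $x$, the last possibly shorter. Let $S$ be the sum of the $\zeta_t$ over the odd pieces, or over the even ones. Let $S^*$ be the corresponding sum of independent copies of the pieces.

On a finite dimensional space, $e^{-\lambda\|v\|^2}$ is a Gaussian mixture of the functions $e^{i\langle\xi,v\rangle}$. Hence (F2) and a passage to the limit give

$$|Ee^{-\lambda\|S\|^2}-Ee^{-\lambda\|S^*\|^2}|\le16(m/x)\alpha(x)\qquad(\lambda>0).$$

Since $c\min(1,u^2)\le(1-e^{-u})^2\le u^2$ for $u\ge0$, independence and (7.2) yield

$$E\min\Big(1,\frac{\|S\|^4}{x^4}\Big)\le C\frac{E\|S^*\|^4}{x^4}+C\frac{m\alpha(x)}x\le C\frac{m^2A_n^2}{x^4}+\frac{m\,o(1)}{x^2\log x}.$$

The $o(1)$ comes from (5.1) and is uniform in $x\ge\sqrt n$. Summing over $p$ gives $CA_n^2/(Ny^4)+o(1)/(y^2\log n)$, as required. ∎

It may be assumed that $\epsilon_n\ge1/N$.

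Next, define $G$ by $\tilde G(\xi)=(1+\xi^2)^{-3/4}$. This is a bounded scale mixture of centered normal densities, so it is positive and decreases in $|x|$. Let $\kappa_h$ stand for any of

$$\kappa^{(1)}_h(x,y)=K\Big(\frac{x-y}h\Big)\frac{w(x)+w(y)}2,$$

$$\kappa^{(2)}_h(x,y)=h\int K_h(z-x)K_h(z-y)w(z)dz,$$

$$\kappa^{(3)}_h(x,y)=G\Big(\frac{x-y}h\Big)(1+w(x)w(y)).$$

For signed measures, put $\kappa_h(\sigma,\sigma')=\iint\kappa_h\,d\sigma\,d\sigma'$ and

$$|\sigma|_h^2=\kappa^{(3)}_h(\sigma,\sigma)=\frac1{2\pi}\int\big(|\tilde\sigma(\xi/h)|^2+|\widetilde{w\sigma}(\xi/h)|^2\big)\tilde G(\xi)d\xi.$$

Thus $|\sigma|_h=\|\int\Phi_hd\sigma\|$ for a Hilbert space valued $\Phi_h$ with $\|\Phi_h\|\le C$.

By (4.1), $\tilde K$ and each of its derivatives are $O((1+|\xi|)^{-2})$. So for $1/2\le\lambda\le1$,

$$|\tilde K(\lambda\xi)-\tilde K(\xi)|\le C\min\Big\{\frac{1-\lambda}{1+|\xi|},\frac1{(1+|\xi|)^2}\Big\}\le C(1-\lambda)^{1/2}\tilde G(\xi).$$

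The last bound also holds for $|\tilde G(\lambda\xi)-\tilde G(\xi)|$. By Parseval's identity and the Schwarz inequality, for $h/2\le g\le h$ one has $c|\sigma|_h\le|\sigma|_g\le C|\sigma|_h$ and

$$|\kappa_h(\sigma,\sigma')|\le C|\sigma|_h|\sigma'|_h,\qquad|(\kappa_h-\kappa_g)(\sigma,\sigma')|\le C\Big(\log\frac hg\Big)^{1/2}|\sigma|_h|\sigma'|_h.\tag{7.3}$$

Let $W_h(x,y)$ be the total variation of $g\mapsto\kappa_g(x,y)$ on $(0,h]$. For $h\le1$,

$$|\kappa_h(x,y)|+W_h(x,y)\le CG\Big(\frac{x-y}h\Big),\qquad|u\,dx|_h^2\le Ch\|u\|^2.\tag{7.4}$$

Indeed, $\kappa_g^{(3)}$ is monotone in $g$, and the other two kernels satisfy $|\partial_g\kappa_g|\le C(1+|x-y|/g^2)1\{|x-y|\le2g\}$. The second bound is Young's inequality. Finally, applying (F1) at each dyadic $h$ gives

$$E\sup_{1/n\le h\le1}n|\nu|_h^2\le CA_n\log n.\tag{7.5}$$

**Lemma 3:** *Let $Q_h=n\kappa_h(\nu,\nu)$ and $v_h=\sum_{|j|\le\ell}E\kappa_h(X_0,X_j)$. If (5.1) holds, $f\in L^2$ and $w$ is regular, then uniformly in $1/n\le h\le h_1$,*

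$$EQ_h=v_h+o(1),\qquad Q_h=v_h+o_p(1).$$

*Proof. Means.* Let $c_j=E\kappa_h(X_0,X_j)-\kappa_h(F,F)$, so that $EQ_h=\sum_{|j|<n}(1-|j|/n)c_j$. By (F1), (7.3) and (7.4), $|c_j|\le C\alpha(|j|)$ and $|\kappa_h(F,F)|\le Ch$. The first claim now follows from (7.1). Put $\sigma_p=n^{-1/2}\sum_{t\in B_p}(\delta_{X_t}-F)$. The same calculation gives $\sum_{p\ge1}E\kappa_h(\sigma_p,\sigma_p)=v_h+o(1)$.

*Truncation.* From here on, sums over $p$ run from 1 to $N$. Let $\chi_p$ indicate the event that $|\sigma_p|_h\le1$ for all dyadic $h\in[1/n,1]$. By lemma 2,

$$\sum P[\chi_p=0]\le C\epsilon_n\log n\to0.$$

Put $\tau_p=\chi_p\sigma_p-E\chi_p\sigma_p$ and $\tau=\sum\tau_p$. By lemmas 1 and 2, for every $h$ in the range,

$$|\tau_p|_h\le C,\qquad\sum E|\tau_p|_h^4\le C\epsilon_n,\qquad\sum E\tau_p(\phi)^2\le\int\phi^2d\mu.\tag{7.6}$$

Let $z_p=|\sigma_p|_h$, which is at most $C\sqrt n$. Use Hölder's inequality on $\{z_p\le1\}$, and integrate the tail bound of lemma 2 on $\{z_p>1\}$. This gives

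$$\sum E(1-\chi_p)z_p\le C\epsilon_n^{1/4},\qquad\sum E(1-\chi_p)z_p^2\le C\epsilon_n\log n.$$

By the second bound, $e_h=\sum E\kappa_h(\tau_p,\tau_p)$ equals $v_h+o(1)$; in particular it is $O(A_n)$. When all $\chi_p$ equal 1, $\sqrt n\nu-\tau=\sigma_0-\sum E(1-\chi_p)\sigma_p$. So the first bound, and the argument of (7.5) applied to $\sigma_0$, give

$$\sup_h|\sqrt n\nu-\tau|_h=O_p(\epsilon_n^{1/4}).\tag{7.7}$$

*Fourth moments.* Put $Y_h=\kappa_h(\tau,\tau)-e_h$ and

$$\Gamma(h)=\iint W_h\,d\mu\,d\mu,\qquad\Gamma_n=\iint G\Big(\frac{x-y}{h_1}\Big)d\mu\,d\mu.$$

Then $\Gamma(h_1)\le C\Gamma_n$. Since $G$ is positive definite, $\Gamma_n^{1/2}\le C(\ell h_1)^{1/2}+C\mu'(\mathbb R)\to0$. It will be shown that, for $g<h$ and $d=\min(1,\log(h/g))$,

$$E(Y_h-Y_g)^4\le C[\Gamma(h)-\Gamma(g)]^2+C\epsilon_nd^2.\tag{7.8}$$

Write $\kappa=\kappa_h-\kappa_g$, $|\cdot|^2=|\cdot|_h^2+|\cdot|_g^2$ and $H_{pp'}=\kappa(\tau_p,\tau_{p'})$. By (7.3), $|\kappa(\sigma,\sigma')|\le Cd^{1/2}|\sigma||\sigma'|$.

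Expand $(Y_h-Y_g)^4$ into monomials in the $H_{pp'}$. In each monomial, replace the blocks by independent copies one at a time, starting with the latest. With the copies already introduced held fixed, the monomial is an inner product of a bounded tensor depending on the current block and a bounded tensor depending on earlier ones. By (F1), the total change in the expectation is at most $CN^8\alpha(\lfloor\sqrt n\rfloor)d^2\le C\epsilon_nd^2$. So in proving (7.8) the $\tau_p$ may be taken independent.

By (7.6), the centered diagonal sum $\sum(H_{pp}-EH_{pp})$ has fourth moment at most $C\epsilon_nd^2$. In $(\sum_{p\ne p'}H_{pp'})^4$, a term has mean zero if some index occurs only once. Let $\phi_p(y)=\kappa(\tau_p,\delta_y)$, so that $\sum_{p'\ne p}E[H_{pp'}^2\mid\tau_p]\le\int\phi_p^2d\mu$ by (7.6). There remain three kinds of terms.

(i) Terms with two distinct indices contribute at most $C\sum_{p\ne p'}EH_{pp'}^4\le C\epsilon_n^2d^2$.

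(ii) Terms with four distinct indices are products of two squares, or cycles of length four. For a cycle, apply $2|xy|\le x^2+y^2$ to the two products of opposite edges. By (7.6), these terms contribute at most

$$C\Big(\sum_{p\ne p'}EH_{pp'}^2\Big)^2\le C\Big(\iint\kappa^2d\mu\,d\mu\Big)^2\le C[\Gamma(h)-\Gamma(g)]^2.$$

(iii) Terms with three distinct indices have the form $H_{pp'}^2H_{pp''}^2$ or $H_{pp'}^2H_{pp''}H_{p'p''}$. They contribute at most $C\sum E(\int\phi_p^2d\mu)^2$. Now $\|\phi_p\|_\infty\le Cd^{1/2}|\tau_p|$, and by duality and (7.4), $\|\phi_p\|\le C(dh_1)^{1/2}|\tau_p|$. Hence

$$\int\phi_p^2d\mu\le C\sqrt\ell\,\|f\|\,\|\phi_p\|\,\|\phi_p\|_\infty+\mu'(\mathbb R)\|\phi_p\|_\infty^2\le Cd|\tau_p|^2,$$

and the contribution is at most $C\epsilon_nd^2$.

This proves (7.8). The same argument with $\kappa=\kappa_{h_1}$ gives $EY_{h_1}^4\le C(\Gamma_n^2+\epsilon_n)$.

*Chaining.* The function $\Gamma(h)/\Gamma_n+\log h/\log n$ is continuous and strictly increasing on $[1/n,h_1]$, and its range has bounded length. At level $i$, divide this range into $2^i$ equal parts. Bound the fourth power of the largest increment of $Y$ over these parts by the sum of the fourth powers. Since $Y$ is continuous, (7.8) gives

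$$\Big(E\sup_h|Y_h-Y_{h_1}|^4\Big)^{1/4}\le C\sum_{i\ge0}\Big\{2^{-i}\Gamma_n^2+2^i\epsilon_n\min(1,2^{-i}\log n)^2\Big\}^{1/4}\le C\Gamma_n^{1/2}+C(\epsilon_n\log n)^{1/4}.$$

This tends to zero, so $\kappa_h(\tau,\tau)=v_h+o_p(1)$ uniformly. For $\kappa^{(3)}$ this shows that $\sup_h|\tau|_h^2=O_p(A_n)$. By (7.3) and (7.7), it follows that $\sup_h|Q_h-\kappa_h(\tau,\tau)|=O_p(A_n^{1/2}\epsilon_n^{1/4})=o_p(1)$. ∎

A dot will denote $h\,\partial/\partial h$, a prime the derivative in $x$, and $[u]_h=\|u\|+h\|u'\|$.

**Lemma 4:** *For $0<g\le h\le h_0$, one has $s_f(g)\le Cs_f(h)$ and $[w\dot b_h]_h^2\le Cs_f(h)$.*

*Proof.* Write $w=\varrho^{2k}$ and $\omega=(\varrho+h)^k$. Then $\omega(x)\le C\omega(y)(1+|x-y|/h)^k$. Let $T$ multiply Fourier transforms by $m(h\xi)$, where $m$ and its first $k+2$ derivatives are bounded by $C$. The first claim is that

$$\|\omega Tu\|\le C\|\omega u\|.$$

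Rescale to $h=1$ and put $u_j=u1_{[j,j+1)}$. By Parseval's identity and the Leibniz rule, $\|(1+|x-j|)^{k+2}Tu_j\|\le C\|u_j\|$. Therefore $\|\omega1_{[i,i+1)}Tu_j\|\le C(1+|i-j|)^{-2}\|\omega u_j\|$, and Young's inequality for sequences proves the claim.

The functions $b_g$, $\dot b_h$ and $h\dot b_h'$ arise from $b_h$ through the multipliers

$$\frac{\tilde K(g\xi/h)-1}{\tilde K(\xi)-1},\qquad\frac{\xi\tilde K'(\xi)}{\tilde K(\xi)-1},\qquad\frac{-i\xi^2\tilde K'(\xi)}{\tilde K(\xi)-1}.$$

These have bounded derivatives of each order, uniformly in $g\le h$. For $|\xi|\le1$ this is because $(\tilde K(\xi)-1)/\xi^k$ is smooth and has no real zeros. For $|\xi|\ge1$ it follows from (4.3) and the decay of $\tilde K$ and its derivatives. Finally, $\|\omega b_h\|^2\le C(s_f(h)+h^{2k})\le Cs_f(h)$ by (5.3), and $\sqrt w+w+|w'|\le C\omega$. ∎

Theorem 2 can now be assembled. Let

$$D(h)=\frac1n\sum_tw(X_t)\hat f_{nt}(X_t,h)-\int wf\hat f_n,\qquad\hat v_h=\frac1n\sum_{|t-u|\le\ell}\kappa_h^{(1)}(X_t,X_u).$$

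With superscripts indicating the kernel, direct expansion gives

$$CV(h)=I_n(h)-\int f^2w-2D(h),\qquad D(h)=\nu(w\,(K_h*f))+\frac{Q_h^{(1)}-\hat v_h}{nh},$$

$$I_n(h)=M_n(h)+2\nu(K_h*(wb_h))+\frac{Q_h^{(2)}-EQ_h^{(2)}}{nh},\qquad M_n(h)=s_f(h)+\frac{EQ_h^{(2)}}{nh}.$$

Put $r(h)=s_f(h)+1/(nh)$.

*Lower bound for $M_n$.* For large $n$,

$$M_n(h)\ge c\,r(h)\qquad(1/n\le h\le h_0).\tag{7.9}$$

For $h\ge h_1$ this follows from (5.3). For $h\le h_1$, note that

$$\kappa_h^{(2)}(x,y)=\sqrt{w(x)w(y)}\,(K*K)((x-y)/h)+O(h).$$

Write $K*K=J+J_1$, where $J\ge0$ is a positive multiple of a dilated Fejér kernel with $\tilde J\le\tilde K^2$. The contribution of $J$ to $v_h^{(2)}$ is at least its term $j=0$, which is $J(0)\int wf>0$. The function $J_1$ is bounded, integrable and positive definite. By the calculation of means in lemma 3, its contribution is the expectation of a nonnegative quadratic form, plus $o(1)$. The error $O(h)$ contributes $O(\ell h_1)$. This proves (7.9).

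*Quadratic terms.* For each lag $j\le\ell$, the variance of $n^{-1}\sum_t\kappa_h^{(1)}(X_t,X_{t+j})$ is at most $C(\ell+A_n)/n$. Thus $E(\hat v_h-v_h^{(1)})^2\le C\ell^3/n$. Both quantities are Lipschitz in $\log h$ with constant $C\ell$. A grid of $O(\ell\log^2n)$ points and the bound $\ell\le n^{1/6}$ show that $\hat v_h-v_h^{(1)}=o_p(1)$ uniformly.

With lemma 3, this makes both quadratic terms $o_p(r(h))$ uniformly for $h\le h_1$. For $h\ge h_1$ their numerators are uniformly $O_p(\ell)$ by (7.5), while $nh\,r(h)\ge c/h_1$. Since $\ell h_1\to0$, the same conclusion holds there.

*Linear terms.* By continuity, for large $n$ there is $h_*\in[1/n,h_0]$ with $nh_*s_f(h_*)=1$. By (5.3), $h_*\le Cn^{-1/(2k+1)}$. Lemma 4 gives $ng\,s_f(g)\le Cg/h_*$ for $g\le h_*$, and $ng\,s_f(g)\ge cg/h_*$ for $g\ge h_*$. It follows that $r(g)\le Cr(h)$ whenever $g$ lies between $h_*$ and $h$, and that

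$$\frac{(s_f(g)/(ng))^{1/2}}{r(g)}\le C\min\Big(\frac g{h_*},\frac{h_*}g\Big)^{1/2}.$$

On an interval of length $g$, $\sup u^2\le Cg^{-1}\int(u^2+g^2u'^2)$, and the interval has $\mu$-measure at most $C(\ell g)^{1/2}+o(1)$. So lemma 1 yields

$$E|\nu(u)|\le C\big((\ell g)^{1/4}+o(1)\big)(ng)^{-1/2}[u]_g.\tag{7.10}$$

Let $u_h$ be either $w\,(K_h*f)$ or $K_h*(wb_h)$. Then $\dot u_h$ is $w\dot b_h$ or $\dot K_h*(wb_h)+K_h*(w\dot b_h)$. By lemma 4 and the boundedness of $(1+|\xi|)(|\tilde K|+|\xi\tilde K'|)$, in both cases $[\dot u_h]_h^2\le Cs_f(h)$. Therefore

$$E\sup_h\frac{|\nu(u_h)-\nu(u_{h_*})|}{r(h)}\le C\int_{1/n}^{h_0}\frac{E|\nu(\dot u_g)|}{r(g)}\frac{dg}g\le C\int_0^\infty\big((\ell g)^{1/4}+o(1)\big)\min\Big(\frac g{h_*},\frac{h_*}g\Big)^{1/2}\frac{dg}g.$$

This is at most $C(\ell h_*)^{1/4}+o(1)$, which tends to zero. For the second choice of $u_h$, (7.10) also gives $\nu(u_{h_*})=o_p(r(h_*))$.

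Hence, uniformly on $[1/n,h_0]$,

$$D(h)=\nu(w\,(K_{h_*}*f))+o_p(r(h)),\qquad I_n(h)=M_n(h)+o_p(r(h)).\tag{7.11}$$

Together with (7.9), this proves theorem 2. ∎

## 8. PROOF OF THEOREM 1

The weight $w=q/f$ is regular, so section 7 applies. All statements below are uniform in $h\in H_n$. Parseval's identity and the Schwarz inequality give

$$\|K_h*\nu\|_\infty\le\frac{C|\nu|_h}h,\qquad[K_h*\nu]_h\le\frac{C|\nu|_h}{\sqrt h},\qquad|\nu(\phi)|\le\frac{C|\nu|_g[\phi]_g}{\sqrt g}.\tag{8.1}$$

By (7.5), $\sup_{1/n\le g\le1}|\nu|_g=O_p(n^{-1/2}\log n)$.

For $q(X_t)>0$ put $\Delta_t=\hat f_{nt}(X_t,h)/f(X_t)-1$. The bias is $O(h)$ on $[a,b]$, and $|\hat f_{nt}-\hat f_n|\le C\ell/(nh)$. So (8.1) shows that $\max|\Delta_t|=o_p(1)$. Expanding the logarithm, as in Marron (n.d.), gives

$$-\frac2n\log\hat L(h)=T_n''-2D(h)+(1+o_p(1))\frac1n\sum_tq(X_t)\Delta_t^2,\tag{8.2}$$

with $T_n''$ free of $h$. By (7.11), it remains to compare the last average with $I_n(h)$.

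Let $u=\sqrt q\,(\hat f_n-f)/f$, taken as zero outside $[a,b]$. Then $\sqrt{q(X_t)}\Delta_t=u(X_t)+O(\ell/(nh))$, and the square of this error is $o(1/(nh))$. Also $F_n(u^2)=I_n(h)+\nu(u^2)$.

Take $g=n^{-k/(2k+1)}$, so that $g\le h$ and $g^2\le CM_n(h)$. The function $\sqrt q/f$ is Lipschitz, and $b_h'$ is uniformly bounded on $[a,b]$. Hence

$$[u]_g\le C\big(I_n(h)^{1/2}+g+[K_h*\nu]_h\big)=O_p(M_n(h)^{1/2}\log n).$$

Since $[u^2]_g\le2\|u\|_\infty[u]_g\le Cg^{-1/2}[u]_g^2$, the last inequality of (8.1) gives

$$|\nu(u^2)|=O_p\Big(\frac{\log^3n}{g\sqrt n}\Big)M_n(h)=o_p(M_n(h)).$$

The expansion in theorem 1 now follows from (8.2) and (7.11).

Finally, $M_n(n^{-1/3})\le CA_nn^{-2/3}$. By (7.9) and (5.3), $M_n(h)\ge cn^{-3/5}$ on $[1/n,h_0]\setminus H_n$. So for large $n$ the minimizer of $M_n$ lies in $H_n$, and (5.4) follows. ∎

## 9. PROOF OF THEOREM 3

The construction uses long random runs, in the tradition of the counterexamples of Davydov (1973), together with a two-point testing argument. Suppose first that $w$ is given.

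Choose $x_0\ne x_1$ at which $w>0$. Let $f_0$ be a positive density in the Schwartz class which is proportional to $1+(x-x_1)^k$ on $[x_1-2,x_1+2]$. Call a stationary sequence *admissible* if

(i) it is $m$-dependent for some $m$ and has no ties,

(ii) its density is a positive multiple of $f_0$ plus a smooth nonnegative function supported within $|x_0-x_1|/3$ of $x_0$,

(iii) this density is at distance less than $\epsilon_0$ from $f_0$ in both $L^1$ and $L^\infty$.

For $h\le1$, the bias of $f_0$ near $x_1$ is a fixed nonzero multiple of $h^k$. The added function does not affect this bias for small $h$, and changes it by $O(\epsilon_0)$ otherwise. So for small $\epsilon_0$, (5.3) holds with $h_0=1$ for all admissible densities and their uniform limits.

*Step 1: a limiting problem.* Let $V=\int K^2\int wf_0$, and let $\psi$ be a smooth density with compact support. For $\theta\in\{0,1\}$ and $y>0$, define

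$$\Psi_\theta(y,z)=y^{2k}+\frac Vy+w(x_0)\|zK_y*\psi-\theta\sigma^2\psi\|^2,\qquad\bar\Psi_\theta(y)=E\Psi_\theta(y,Z_\theta),$$

where $Z_\theta$ is normal with mean $\theta\sigma^2$ and variance $\sigma^2$. Let $y_0$ be the unique minimizer of $y^{2k}+V/y$.

As $y\to0$, the derivatives of $\langle K_y*\psi,\psi\rangle$ and $\|K_y*\psi-\psi\|^2$ are asymptotic to nonzero multiples of $y^{k-1}$ and $y^{2k-1}$. After $\psi$ is dilated, both are therefore nonzero in a neighborhood of $y_0$. Up to nonzero factors, they are the derivatives of $\Psi_1-\Psi_0$ (for $z\ne0$) and of $\bar\Psi_1-\bar\Psi_0$.

Choose $\sigma,z_0>0$ so small that this neighborhood contains all minimizers of $\bar\Psi_0$, and of $\Psi_0(\cdot,z)$ for $z_0\le z\le2z_0$. Require also that $\beta=12\sigma^2\log2$ be at most $C_0/12$. Then neither pair of functions has a common minimizer. By compactness, there is $\eta\in(0,1)$ such that for all $y>0$ and $z\in[z_0,2z_0]$,

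$$\max_\theta\frac{\Psi_\theta(y,z)}{\min\Psi_\theta(\cdot,z)}\ge1+4\eta,\qquad\max_\theta\frac{\bar\Psi_\theta(y)}{\min\bar\Psi_\theta}\ge1+4\eta.\tag{9.1}$$

For small $\epsilon_0$, (9.1) holds with $3\eta$ in place of $4\eta$ when $V$ is computed from any admissible density. That value of $V$ is used in step 2.

*Step 2: one perturbation.* Let $(X_t)$ be admissible with density $f$, and let $n\to\infty$. Put

$$\delta=\Big(n\lim_{h\to0}h^{-2k}s_f(h)\Big)^{-1/(2k+1)},\qquad\phi(x)=\frac1\delta\psi\Big(\frac{x-x_0}\delta\Big).$$

By lemma 3 and condition (i), $n\delta M_n(y\delta)\to y^{2k}+V/y$ locally uniformly. By (7.9), $n\delta M_n(y\delta)\ge c(y^{2k}+1/y)$ whenever $1/n\le y\delta\le1$. By theorem 2, $I_n/M_n\to1$ uniformly in probability.

For each power of two $d\in[n^{1/4},n^{1/3}]$, let $\lambda_d=\beta/(d^2\log n)$. Then

$$\sum\lambda_dd^2\to\sigma^2,\qquad\sum\lambda_dd=o(n^{-1/4}).$$

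Under hypothesis $\theta$, mark each interval of $d$ consecutive integers with probability $\lambda_d(1+\theta d/\sqrt n)$, independently of everything else. Call $t$ *active* if it lies in a marked interval, and let $\pi_\theta$ be the probability of this. Put $\varepsilon=\pi_0/(1-\pi_0)$.

Define $X'_t$ as follows, using fresh randomness at each $t$. If $t$ is active, draw $X_t'$ from $\phi$. Otherwise set $X'_t=X_t$, except that with probability $\varepsilon\phi(X_t)/f(X_t)$ it is redrawn from $f$. This probability is uniformly $o(1)$, because $\delta\ge cn^{-1/5}$. The density of $X'_t$ is

$$f^{\theta}=f+\frac{\pi_\theta-\pi_0}{1-\pi_0}(\phi-f).$$

The first two terms of inclusion–exclusion give $\pi_1-\pi_0=(\sigma^2+o(1))/\sqrt n$. Since $n^{-1/2}\delta^{-2}\to0$, the difference $f^\theta-f$ tends to zero in $L^1$, in $L^\infty$ and in the Lipschitz norm. In particular $(X'_t)$ is admissible for large $n$.

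Let $\hat\pi$ be the fraction of active times in $\{1,\dots,n\}$, and $Z=\sqrt n(\hat\pi-\pi_0)/(1-\pi_0)$. The total length of the marked intervals starting in $\{1,\dots,n\}$ differs from $n\hat\pi$ only through overlaps and end effects. These have mean $O(n(\sum\lambda_dd)^2+1)=o(\sqrt n)$. Lindeberg's theorem therefore gives $Z\to Z_\theta$ in law.

The covariance of the activity indicators at lag $j$ is $(1-\pi_\theta)^2(1/\Pi_j-1)$, where $\Pi_j$ is the probability that no marked interval contains both times. This equals $(1+o(1))\sum_d\lambda_d(d-|j|)_+$. Summing over $j$ shows that the first two moments of $Z$ also converge.

Let $F_n'$ and $\hat f_n'$ be formed from the $X'_t$. Given the marks, $F'_n-F_n$ is an average of $m$-dependent terms, and its mean has density $n^{-1/2}Z(\phi-f)$. So the deviation $\zeta$ from this mean satisfies

$$nE|\zeta|_h^2\le CP[X'_0\ne X_0]=O(n^{-1/4}).$$

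Summing over dyadic $h$ gives $E\sup_hnh\|K_h*\zeta\|^2\to0$. Consequently

$$\hat f'_n-f^\theta=(\hat f_n-f)+n^{-1/2}(ZK_h*\phi-\theta\sigma^2\phi)+\rho_h,\tag{9.2}$$

where $E\sup_{1/n\le h\le1}\|\rho_h\|^2/M_n(h)\to0$. This holds for both values of $\theta$, under either hypothesis.

The middle term of (9.2) has norm at most $C(1+|Z|)(n\delta)^{-1/2}$. When $h/\delta$ stays in a compact subset of $(0,\infty)$, it is supported within $O(\delta)$ of $x_0$. On that set, the squared norm of $\hat f_n-f$ is $o(1/(n\delta))$ uniformly, in mean and in probability. For the bias this follows from $|b_h|\le Ch^k$. For the stochastic part, apply lemma 3 to a regular weight which equals 1 near $x_0$ and has arbitrarily small integral. So the cross product of the first two terms in (9.2) is negligible.

Write $I^\theta(h)=\int(\hat f'_n-f^\theta)^2w$, and let $M^\theta$ be its mean under hypothesis $\theta$. Then, locally uniformly in $y$,

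$$n\delta I^\theta(y\delta)=\Psi_\theta(y,Z)+o_p(1),\qquad n\delta M^\theta(y\delta)=\bar\Psi_\theta(y)+o(1).$$

For $y$ outside a large compact set, the first term of (9.2) dominates. Both left sides then exceed any prescribed constant, in the first case on $\{|Z|\le2z_0\}$ and outside an event of probability $o(1)$.

By (9.1), the event

$$\max_\theta\frac{R^\theta(h)}{\min_{H_n}R^\theta}>1+2\eta\quad\text{for every }h\in[1/n,1]$$

therefore has probability at least $2\rho$ under hypothesis 1 for large $n$. Here $R$ is $I$ or $M$, and $\rho=\frac14P[z_0\le Z_1\le2z_0]$.

Let $E_\theta$ be the event $R^\theta(\hat h_n)>(1+2\eta)\min_{H_n}R^\theta$, with $\hat h_n$ computed from the $X_t'$. Then $P_1(E_0)+P_1(E_1)\ge2\rho$. The sample involves at most $2n$ intervals of each length, so the likelihood ratio $\Lambda$ of their marks has second moment under $P_0$ at most

$$\prod_d(1+2\lambda_dd^2/n)^{2n}\le e^{5\sigma^2}.$$

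By the Schwarz inequality, $P_1(E_0)^2\le e^{5\sigma^2}P_0(E_0)$. Thus, for every large $n$, one of the two hypotheses satisfies

$$P_\theta(E_\theta)\ge\rho^2e^{-5\sigma^2}.\tag{9.3}$$

Neither this bound nor $\eta$ depends on the admissible sequence.

*Step 3: iteration.* Start from independent observations with density $f_0$. Apply step 2 repeatedly, at sample sizes $n_1<n_2<\cdots$ with $n_{i+1}^{1/4}>n_i^{1/3}$, each time keeping a hypothesis for which (9.3) holds.

For fixed $n$, $I_n$ is bounded by $Cn$ on $[1/n,1]$, and depends continuously on $f\in L^2$, uniformly in $h$ and in the sample. Also, the inequality defining $E_\theta$ is strict. So at least half of the probability in (9.3) survives any later modification which changes $f$ by sufficiently little and changes the first $n$ observations with sufficiently small probability.

Let $n_i$ grow fast enough for this to hold at every stage, for the probabilities of changing $X_0$ to be summable, and for the changes in $f$ to be summable in the three norms of step 2. Then each $X_t$ is almost surely changed finitely often. The limit sequence is stationary, its density is positive, bounded and Lipschitz, and the conclusion of theorem 3 holds along $(n_i)$ with $2\eta$ in place of $\eta$.

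To bound $\alpha(j)$, erase the marks of all intervals containing both $0$ and $j$. The observations up to time $0$ then become independent of those from time $j$ on. Each power of two is used at one stage at most, so the erasure has an effect with probability at most

$$\sum_{d>j}\frac{2\beta}{d\log d}\le\frac{4\beta}{j\log j},$$

where $d$ runs over powers of two. The coefficient $\alpha(j)$ is at most three times this, and so at most $C_0/(j\log j)$.

For the weight $q/f$, choose $x_0,x_1$ where $q>0$ and apply the above with $w=q/f_0$. Since $\eta$ does not depend on $\epsilon_0$, the latter may be taken so small that replacing $q/f_0$ by $q/f$ leaves the ratios above $1+\eta$. ∎

## 10. REFERENCES

BOWMAN, A.W. (1984). An alternative method of cross-validation for the smoothing of density estimates. *Biometrika* **71**, 353–360.

CLAESKENS, G. and HALL, P. (2002). Effect of dependence on stochastic measures of accuracy of density estimators. *Ann. Statist.* **30**, 431–454.

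DAVYDOV, Yu.A. (1973). Mixing conditions for Markov chains. *Theor. Prob. Appl.* **18**, 312–328.

DEHLING, H. (1983). Limit theorems for sums of weakly dependent Banach space valued random variables. *Z. Wahrsch. Verw. Gebiete* **63**, 393–432.

HALL, P. (1983). Large sample optimality of least squares cross-validation in density estimation. *Ann. Statist.* **11**, 1156–1174.

HALL, P., LAHIRI, S.N. and TRUONG, Y.K. (1995). On bandwidth choice for density estimation with dependent data. *Ann. Statist.* **23**, 2241–2263.

HART, J.D. and VIEU, P. (1990). Data-driven bandwidth choice for density estimation based on dependent data. *Ann. Statist.* **18**, 873–890.

KIM, T.Y. and COX, D.D. (1997). A study on bandwidth selection in density estimation under dependence. *J. Multivariate Anal.* **62**, 190–203.

LERASLE, M. (2011). Optimal model selection for density estimation of stationary data under various mixing conditions. *Ann. Statist.* **39**, 1852–1877.

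MARRON, J.S. (n.d.). Smoothness independent optimal estimation of a not too smooth density. Manuscript, University of North Carolina at Chapel Hill.

MARRON, J.S. (1985). An asymptotically efficient solution to the bandwidth problem of kernel density estimation. *Ann. Statist.* **13**, 1011–1023.

MARRON, J.S. (1987). A comparison of cross-validation techniques in density estimation. *Ann. Statist.* **15**, 152–162.

PISIER, G. (2012). Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.* **49**, 237–323.

RUDEMO, M. (1982). Empirical choice of histograms and kernel density estimators. *Scand. J. Statist.* **9**, 65–78.

STONE, C.J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* **12**, 1285–1297.

VIENNET, G. (1997). Inequalities for absolutely regular sequences: application to density estimation. *Probab. Theory Related Fields* **107**, 467–492.

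VOLKONSKII, V.A. and ROZANOV, Yu.A. (1959). Some limit theorems for random functions, I. *Theor. Prob. Appl.* **4**, 178–197.
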